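# The Price of Optimal Actions and Optimal Values at Every State in Monte Carlo Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. (2024) cast node selection in Monte Carlo Tree Search (MCTS) as Bayesian Ranking and Selection (R&S). Their main guarantee is that the selected actions and the value estimates converge at every state. We replace this guarantee with matching upper and lower bounds. On any finite max or minimax tree with Gaussian rewards and a Gaussian prior, one policy attains, to leading order, both the Bayes-optimal probability of false selection at every state and the Bayes-optimal total squared error of the values. We determine the trade-off between the two relative excess risks up to constant factors. With $K$ rollouts, the smallest common excess is of order $K^{-1/3}$ when $K$ is known and $K^{-1/4}$ when it is not.

*Key words*: Monte Carlo Tree Search, Node Selection Policy, Ranking and Selection, Bayes Risk

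## 1. Introduction

A tree search produces two kinds of output: actions to play, and estimates of state values. A node selection policy must serve both from one search budget. Choosing between two close actions calls for concentrating the rollouts, whereas estimating all values calls for spreading them.

Liu et al. (2024) propose the policy AOAT, which applies an R&S rule at each state and takes its prior means from a value network. Their Proposition 2 asserts that the selected action, the action values and the state value are consistent at every state. It gives no rate, and the authors point to finite-budget analysis of the values as a difficulty.

We ask how well all these outputs can be delivered at once. The action at each state is compared with the best policy devoted to that state alone, and the values with the best policy devoted to estimation alone. Our contributions are as follows.

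- We show that averaging the returns, as AOAT does, can be inconsistent on a two-stage tree. We give a consistent replacement whose probability of false selection (PFS) decays exponentially for fixed distinct means.
- In the Gaussian model, our policies match all the benchmarks simultaneously, including their leading constants. They need not know the true prior.
- If the budget is known, a relative excess $\varepsilon$ in PFS can be paired with a relative excess of order $(\varepsilon K)^{-1/2}$ in value error, and with nothing smaller.
- If the budget is unknown, the corresponding order is $(\varepsilon\sqrt K)^{-1}$. Neither result has a logarithmic gap.

Section 2 discusses earlier work, Section 3 presents the policies and results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Literature Review

### 2.1. Node Selection Policies in MCTS

AOAT extends the one-stage rule of Peng et al. (2018). Tesauro et al. (2012) and Li et al. (2021) give consistency results for other tree policies. Kaufmann and Koolen (2017) identify the root action with fixed confidence, and we borrow their ideas of representative leaves and propagated confidence intervals. Nameki et al. (2026) obtain asymptotic optimality for thresholding the root value, and Li et al. (2026) give fixed-budget bounds at depth two. These last three works concern one decision at the root under fixed means.

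### 2.2. Bayes Risk and Competing Objectives

In one-stage problems, Bayes risk is known to be governed by near ties. Komiyama et al. (2021) determine the Bayesian simple regret within a constant factor by pairing instances in which two arms are swapped, and Kato (2025) obtains exact constants. Atsidakou et al. (2022) bound the prior-averaged PFS. Huang et al. (2026) relate its order $K^{-1/2}$ to the prior density of ties and use a reduction to a Gaussian sign test. Our PFS benchmark adapts these ideas to trees.

Allocation for estimation goes back to Neyman (1934). Erraqabi et al. (2017) trade estimation error against cumulative reward. We know of no earlier result on the trade-off studied here, even with one stage. Our policies also draw on forced exploration (Garivier and Kaufmann 2016), penalized challengers (Jourdan et al. 2022), and curtailed tests (Lan et al. 1982).

## 3. Methodology

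### 3.1. MCTS on a Finite Tree

Consider a tree of height $H$ with $L\ge3$ leaves. Each nonterminal state either maximizes or minimizes, and we identify an action with the child it leads to. For $\mu\in\mathbb R^L$, let $V(s;\mu)$ be the minimax value of node $s$ when the leaves have values $\mu$, and put
$$\Delta(s,a;\mu)=|V(s;\mu)-V(a;\mu)|.$$
The unknown leaf means are $\theta$, so $V^*(s)=V(s;\theta)$ and $Q^*(s,a)=V(a;\theta)$.

The *leading action* at $s$ is the first action, in a fixed order, with $\Delta(s,a;\mu)=0$. Following leading actions from $s$ ends at its *principal leaf* $\ell(s;\mu)$. Let $k_\ell(\mu)\ge1$ count the nodes, leaves included, whose principal leaf is $\ell$.

A rollout selects a leaf $\ell$ and observes an independent $\mathcal N(\theta_\ell,\sigma_\ell^2)$ reward, with $\sigma_\ell>0$ known. The prior of $\theta$ is any nondegenerate Gaussian distribution, possibly correlated, with density $p$. The networks are fixed before the search and are part of the prior information. A rollout that only queries a network therefore adds no information, and our lower bounds cover policies that use such rollouts.

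### 3.2. Formulation of the Two Objectives

After $K$ adaptive, possibly randomized rollouts, a policy $\pi$ reports actions $\hat a_s$ and values $\hat V_s$. Averaging over the prior, define
$$\mathrm{PFS}_s=\Pr\{\Delta(s,\hat a_s;\theta)>0\},\qquad \mathrm{MSE}=\mathbb E\sum_s(\hat V_s-V(s;\theta))^2 .$$
The sum runs over all nodes, so it covers every $V^*$ and $Q^*$.

Let $\mathrm{PFS}_s^*$ and $\mathrm{MSE}^*$ be the infima over all policies, taken separately for each criterion and each $K$. At the root, $1-\mathrm{PFS}^*_s$ is the value of the dynamic program in Liu et al. (2024), with the final choice optimized as well. The relative excess risks are
$$\mathcal A(\pi,K)=\max_s\frac{\mathrm{PFS}_s}{\mathrm{PFS}^*_s}-1,\qquad \mathcal V(\pi,K)=\frac{\mathrm{MSE}}{\mathrm{MSE}^*}-1,$$
where the maximum is over states with at least two actions. A policy is *anytime* if its sampling rule does not depend on $K$.

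### 3.3. Two Node Selection Policies

The analysis of AOAT treats the returns through $(s,a)$ as independent with mean $Q^*(s,a)$. Actual returns also include the exploration below $a$, and this changes the limit.

**Proposition 1.** *Take a two-stage binary tree of maximizing states, with $\theta=(3,-3,2,1)$ and unit variances. Run Gaussian AOAT with a common sampling variance and a common prior variance. Its root action values converge almost surely to $(0,3/2)$, whereas the optimal action values are $(3,2)$.*

We therefore keep statistics at the leaves and back up minimax values. Fix any prior means $f_\ell$, for example from a value network, and weights $\nu_\ell>0$. After $n_\ell$ rewards $X_{\ell,1},\dots,X_{\ell,n_\ell}$, set
$$w_\ell=n_\ell+\nu_\ell,\qquad m_\ell=\frac{\nu_\ell f_\ell+\sum_qX_{\ell,q}}{w_\ell},\qquad v_\ell=\frac{\sigma_\ell^2}{w_\ell}.$$
Each nonleading action $a$ at a state $s$ defines a *contest* $e=\{i,j\}=\{\ell(s;m),\ell(a;m)\}$. Define
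$$I_e=\frac{(m_i-m_j)^2+v_i+v_j}{(v_i+v_j)^{3/2}},\qquad \lambda_\ell(\mu)=\frac{\sigma_\ell\sqrt{k_\ell(\mu)}}{\sum_q\sigma_q\sqrt{k_q(\mu)}},\qquad \lambda_0=\min_{\ell,\mu}\lambda_\ell(\mu).$$

There are two kinds of rollout, with ties broken in a fixed order.

- A *comparison rollout* takes the contest with the smallest $I_e$ and samples its leaf with the smaller $w_\ell/\sigma_\ell$.
- An *evaluation rollout* samples the leaf with the smallest $n_\ell/\lambda_\ell(m)$.

Let $t$ count completed rollouts, and put $t_0=\lfloor\lambda_0K\rfloor$.

**Anytime policy $\pi_\alpha$, for $0<\alpha\le1/2$.** Make an evaluation rollout if
$$\min_\ell n_\ell/\lambda_\ell(m)\le t^{1-\alpha}+t^{1/2-\alpha}\min_eI_e, \tag{1}$$
and a comparison rollout otherwise.

**Known-budget policy $\pi_{K,\varepsilon}$, for $K^{-1/2}\le\varepsilon\le1/4$.** Put $u_t=(K-t)/(\varepsilon K)$. Make comparison rollouts until the first time $\tau\ge t_0$ at which
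$$u_\tau\le2\quad\text{or}\quad \sqrt K\min_{\text{contests }\{i,j\}}|m_i-m_j|\ge\sqrt\varepsilon\,u_\tau^{2/3}. \tag{2}$$
Make evaluation rollouts afterwards.

Both policies report the leading actions under $m$ and the values $V(s;m)$. The required minima and sums can be stored by subtree, and they change only along the sampled path. After one initial pass, a rollout costs $O(bH)$ operations if each state has at most $b$ actions.

### 3.4. Performance Guarantees

**Proposition 2.** *Fix $\theta$, and let the rewards be Gaussian, or Bernoulli with $\sigma_\ell$ set to $1/2$. Under $\pi_\alpha$, almost surely, all reported values converge to the optimal values and all reported actions are eventually optimal. If the coordinates of $\theta$ are distinct, the probability of a false selection at any state is at most $C_\theta e^{-c_\theta K}$, with $c_\theta>0$.*

To describe the benchmarks, take a pair $e=\{i,j\}$ with $i<j$, and put $\sigma_e=\sigma_i+\sigma_j$. For $y=(x,(\theta_\ell)_{\ell\notin e})$, define $\theta^e(y,h)$ by
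$$\theta_i=x+\sigma_ih,\qquad \theta_j=x-\sigma_jh.$$
Let $D_{s,e}$ be the set of $y$ with distinct coordinates for which $i$ and $j$ lie below different actions $a_i,a_j$ of $s$, and $V(a_i)=V(a_j)=V(s)=x$ at $\theta^e(y,0)$. Set
$$\Gamma_s=\sqrt{\frac2\pi}\sum_e\sigma_e\int_{D_{s,e}}p(\theta^e(y,0))\,dy,\qquad \Psi=\mathbb E\Big(\sum_\ell\sigma_\ell\sqrt{k_\ell(\theta)}\Big)^2 .$$
Each $D_{s,e}$ is open. If $s$ has at least two actions, shifting generic leaf values subtree by subtree produces a point of some $D_{s,e}$. Hence $\Gamma_s>0$.

**Proposition 3.** *We have $\mathrm{PFS}^*_s=\Gamma_sK^{-1/2}+O(K^{-1})$ and $\mathrm{MSE}^*=\Psi K^{-1}+O(K^{-3/2})$.*

The next proposition is our main result.

**Proposition 4.** *There are constants $c,C>0$ and $\varepsilon_0\in(0,1/4]$ such that the following hold for all large $K$ and all $\varepsilon\in[K^{-1/2},\varepsilon_0]$.*

*(i) Known budget. The policy $\pi_{K,\varepsilon}$ satisfies*
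$$\mathcal A\le C\varepsilon,\qquad \mathcal V\le C(\varepsilon K)^{-1/2}.$$
*Every policy with $\mathcal A(\pi,K)\le\varepsilon$ has $\mathcal V(\pi,K)\ge c(\varepsilon K)^{-1/2}$.*

*(ii) Unknown budget. For each $\alpha\in(0,1/2]$, the policy $\pi_\alpha$ satisfies*
$$\mathcal A=O(K^{-\alpha}),\qquad \mathcal V=O(K^{\alpha-1/2}).$$
*Every anytime policy with $\mathcal A(\pi,2K)\le\varepsilon$ has $\mathcal V(\pi,K)\ge c(\varepsilon\sqrt K)^{-1}$.*

Taking $\varepsilon=K^{-1/3}$ in (i), and $\alpha=1/4$ and $\varepsilon=K^{-1/4}$ in (ii), gives the following.

**Corollary 1.** *We have $\inf_\pi\max(\mathcal A,\mathcal V)=\Theta(K^{-1/3})$. The anytime policy $\pi_{1/4}$ has $\max(\mathcal A,\mathcal V)=O(K^{-1/4})$, and no anytime policy achieves $o(K^{-1/4})$.*

**Remark 1.** The exponents have an informal explanation. A near tie has probability of order $K^{-1/2}$. If it takes all but $\varepsilon K$ rollouts, it inflates the squared errors elsewhere by $1/\varepsilon$. A policy that knows $K$ can leave the tie once the remaining rollouts are unlikely to reverse the decision, so it pays this cost on only a fraction $\sqrt\varepsilon$ of near ties. An anytime policy cannot do so.

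## 4. Conclusion and Future Work

Consistency of actions and values can be strengthened to simultaneous Bayes optimality, at a price whose order we have determined. The sharp bounds assume Gaussian rewards with known variances, and their constants depend on the tree and the prior. For Bernoulli rewards we prove only Proposition 2. Sharp Bernoulli bounds, the range $\varepsilon<K^{-1/2}$, and empirical performance on large trees remain open.

## A. Proof of Propositions

### A.1. Preliminaries

Throughout, $K$ is large. For $\pi_\alpha$ we put $\varepsilon=K^{-\alpha}$, so both policies have $\varepsilon\ge K^{-1/2}$. The positive constants $c,C$ may change between lines and do not depend on $K$, $\varepsilon$ or $\theta$. We write $\Phi$ for the standard normal distribution function.

**Near ties.** For each pair of leaves put $g_e=\sqrt K|\theta_i-\theta_j|$. Let $g_1$ be the smallest of these numbers, and let $g_2$ be the smaller of $\sqrt K$ and the second smallest. Let $d(y)$ be the smaller of $1$ and the least distance between coordinates of $y$. Define
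$$U_{s,e}=\{\theta^e(y,\pm h):y\in D_{s,e},\ 0<h<d(y)/(4\sigma_e)\}.$$
On this set $d\theta=\sigma_e\,dh\,dy$, and we write
$$z=h\sqrt K,\quad \Lambda=d(y)\sqrt K,\quad \delta=\varepsilon+(1+\Lambda)^{-4/3},\quad N_\ell=\lceil K\sigma_\ell/\sigma_e\rceil\ \ (\ell\in e).$$

Every positive $\Delta(s,a;\theta)$ is the gap between two leaves whose paths separate at $s$. This gives two facts.

**(G1)** On $U_{s,e}$ we have $g_e=\sigma_ez<\Lambda/4$, and every other pair has $g>3\Lambda/4$. Varying $h$ changes no ordering except that of $i$ and $j$. Thus $a_i,a_j$ are the two best actions at $s$, with principal leaves $i,j$. The worse of them is the only action in the tree with $0<\sqrt K\Delta\le3\Lambda/4$. The sets $U_{s,e}$ are disjoint.

**(G2)** Suppose $\theta$ has distinct coordinates, $0<\sqrt K\Delta(s,a;\theta)\le G$ and $g_2>5G$. Then this gap belongs to the closest pair $e$. Since $x$ lies between $\theta_i$ and $\theta_j$, we have $\Lambda\ge g_2-G>4g_e$. Hence $\theta\in U_{s,e}$.

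**Noise.** Let $Y_\ell(n)=\sum_{q\le n}(X_{\ell,q}-\theta_\ell)/\sigma_\ell$, and define
$$\psi_M(k)=\sqrt k\max(k/M,M/k)^{1/8},\qquad \omega_\ell(n_0,M)=\sup_{n\ne n_0}\frac{|Y_\ell(n)-Y_\ell(n_0)|}{\psi_M(|n-n_0|)}.$$
The sub-Gaussian maximal inequality on dyadic blocks gives, for $b\ge1$ and uniformly in $n_0$ and $M$,
$$\Pr\nolimits_\theta\{\omega_\ell>b\}\le4\sum_{q\ge0}\exp\big(-\tfrac14b^2\max(2^q/M,M/2^q)^{1/4}\big)\le Ce^{-cb^2}.$$

Let $\zeta$ be an independent standard normal variable, and set
$$W=1+|\theta|+|\zeta|+\sum_\ell\big[\omega_\ell(0,K)+\omega_\ell(0,\varepsilon K)\big].$$
When $\theta\in U_{s,e}$, add $\sum_{\ell\in e}\omega_\ell(N_\ell,\delta K)$ to $W$. Then $W-|\theta|$ has uniformly sub-Gaussian tails. **We write $F\preceq F'$ for $F\le CW^CF'$.**

For $M\in\{K,\varepsilon K\}$ we have $|m_\ell-\theta_\ell|\le CW\psi_M(w_\ell)/w_\ell$. Up to time $K$, therefore,
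$$\sqrt K|m_\ell-\theta_\ell|\le\rho_\ell:=CW(Kv_\ell)^{5/8}, \tag{3}$$
$$K(m_\ell-\theta_\ell)^2\preceq\varepsilon^{-1}u^{-3/4}\quad\text{if }w_\ell\ge cu\varepsilon K\text{ and }u\ge1. \tag{4}$$

**Integrals.** For fixed $N$ and $q>1$,
$$\mathbb E[W^N(1+g_1)^{-q}]\le CK^{-1/2},\qquad \mathbb E[W^N(1+g_2)^{-3}]\le CK^{-1}. \tag{5}$$
Indeed, $p(\theta)\mathbb E_\theta W^N$ is bounded by a multiple of a Gaussian density. Under that density, the differences of any one or two distinct pairs have a bounded joint density.

Likewise, $\int e^{-c|y|^2}(1+\Lambda)^{-q}dy$ is $O(K^{-1/2})$ for $q=4/3$ and $O(K^{-1/3})$ for $q=2/3$. Hence
$$\int e^{-c|y|^2}\delta\,dy\le C\varepsilon,\qquad \int e^{-c|y|^2}\sqrt\delta\,dy\le C\sqrt\varepsilon. \tag{6}$$
For $|h|\le1/(4\sigma_e)$, both $p(\theta^e(y,h))$ and its derivative in $h$ are $O(e^{-c|y|^2})$. Polynomial factors in $y$ are absorbed by decreasing $c$.

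**Scores.** Put $\xi_e=K(v_i+v_j)\ge c$ and
$$J_e=I_e/\sqrt K=\big(K(m_i-m_j)^2+\xi_e\big)/\xi_e^{3/2}.$$
By (3),
$$J_e\xi_e^{3/2}\le2g_e^2+CW^2\xi_e^{5/4},\qquad g_e\le(\sqrt{J_e}+CW)\xi_e^{3/4}. \tag{7}$$
The two sampling rules give the following.

**(R1)** If a comparison rollout for $e$ samples $\ell$, then $w_\ell\xi_e\le CK$.

**(R2)** If an evaluation rollout samples $\ell$, then every leaf has count at least $\lambda_0n_\ell$. After $R$ evaluation rollouts, every leaf therefore has $w\ge cR$.

### A.2. Consistency

*Proof of Proposition 1.* With two actions, the two AOAT indices, equations (10) and (11) of Liu et al. (2024), have the same numerator. When the posterior means differ, AOAT takes the action whose posterior variance would fall more, which is the less visited one.

Only finitely many rollouts end in an expansion, and all others return Gaussian rewards. Hence, at any state visited infinitely often, the two posterior means almost surely differ from some time on, and the two counts eventually differ by at most one. Each leaf thus receives a limiting fraction $1/4$ of the rollouts. The strong law gives the limits $(3-3)/2$ and $(2+1)/2$. ∎

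**Lemma 1.** *There are constants $C_1<C_2$ such that, under either policy and at all times $t\in[t_0,K]$, every action satisfies*
$$\Delta(s,a;\theta)\le3\Delta(s,a;m)+C_1W^6/\sqrt K. \tag{8}$$
*If $g_1\ge C_2W^6$, then at these times all leading actions are optimal and $\min_eJ_e\ge cg_1^2$.*

*Proof.* Some leaf receives at least $t_0/L$ of the first $t_0$ rollouts. Call the time just before the last of these the *reference time*. By (R1) or (R2), the contest of smallest score then has $\xi\le C$. So at that time
$$\min_eJ_e\ge c,\qquad\text{and}\qquad \min_eJ_e\ge cg_1^2\ \text{ if }g_1\ge C_2W, \tag{9}$$
provided $C_2$ is large.

Freeze the contests, the principal leaves $\ell(s)$ and the radii $\rho_\ell$ at the reference time. By (7) and (9), $\xi_e\le C(g_e^{4/3}+W^8)$. Young's inequality gives
$$\beta_e:=\rho_i+\rho_j\le CWg_e^{5/6}+CW^6\le g_e/2+G,\qquad G=CW^6.$$

Take a maximizing state $s$; the minimizing case is symmetric. For the contest $e$ of a nonleading action $a$, let $\gamma_e=\sqrt K(\theta_{\ell(s)}-\theta_{\ell(a)})$. Then $\gamma_e\ge-\beta_e$. If $\gamma_e<0$, the last display forces $\beta_e\le2G$. For either sign of $\gamma_e$, we obtain
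$$\gamma_e\ge2\beta_e-6G. \tag{10}$$

Let $\mu$ satisfy $\sqrt K|\mu_\ell-\theta_\ell|\le\rho_\ell$ for all $\ell$. This includes $\theta$ and every $m$ from the reference time to time $K$. By induction on height,
$$\sqrt K|V(s;\mu)-\theta_{\ell(s)}|\le\rho_{\ell(s)}+6G\,\mathrm{height}(s).$$
Here the frozen leading action $a_0$ gives the lower bound on $V(s;\mu)$, and (10) bounds the other actions from above.

Thus $F_a(\mu)=\sqrt K(V(a_0;\mu)-V(a;\mu))$ is within $\beta_e+12GH$ of $\gamma_e$. By (10), $F_a(\mu)\ge\beta_e-18GH$, and so
$$-18GH\le F_a(\theta)\le F_a(\mu)+2\beta_e+24GH\le3F_a(\mu)+60GH.$$
The outer bounds also hold for $a=a_0$. Now (8) follows from $F_a(\mu)\le\sqrt K\Delta(s,a;\mu)$ and $\sqrt K\Delta(s,a;\theta)=F_a(\theta)-\min_{a'}F_{a'}(\theta)$.

Finally, suppose $g_1\ge C_2W^6$ with $C_2$ large. By (8), the leading actions are optimal from the reference time on, so the contests stay fixed. Also $\beta_e\le3g_e/4$, so $\sqrt K|m_i-m_j|$ stays in $[g_e/4,7g_e/4]$. Since $\xi_e$ does not increase, $J_e$ falls by at most a factor $49$. Apply (9). ∎

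*Proof of Proposition 2.* If some count stayed bounded, (1) would eventually force only evaluation rollouts, contradicting (R2). So $m\to\theta$ almost surely. The first claim follows because $V(s;\cdot)$ is 1-Lipschitz in the maximum norm.

Now let the coordinates be distinct, and suppose $W\le c_\theta\sqrt K$ with $c_\theta$ small enough that $g_1\ge C_2W$. At the reference time, (7) and (9) bound every $\xi_e$ by a constant depending only on $\max_eg_e/g_1$. Every leaf belongs to a contest, so (3) gives $\max_\ell|m_\ell-\theta_\ell|\le C_\theta W/\sqrt K$ at time $K$. After decreasing $c_\theta$, all leaves are correctly ordered. The tail bound on $W$ finishes the proof. Only sub-Gaussianity of the rewards was used. ∎

### A.3. Analysis at a Near Tie

Fix $y\in D_{s,e}$ and $0<h<d(y)/(4\sigma_e)$. Let $\bar{\Pr}$ and $\bar{\mathbb E}$ refer to $\theta^e(y,\pm h)$ with a uniform random sign.

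The variables $(X_{i,q}-x)/\sigma_i$ and $-(X_{j,q}-x)/\sigma_j$ all have law $\mathcal N(\pm h,1)$. For any policy, we may therefore supply them in order of request from a single independent sequence, with partial sums $T_1,\dots,T_K$. All other randomness is independent of the sign and of this sequence.

Define $\Omega$ as follows:

- $\Omega=0$ if $\hat a_s$ is the action that is optimal under the sign of $T_K$;
- $\Omega=\tanh(h|T_K|)$ if $\hat a_s$ is the other of $a_i,a_j$;
- $\Omega=(1+\tanh(h|T_K|))/2$ otherwise.

Let $p_+$ and $p_-$ be the larger and smaller of $p(\theta^e(y,\pm h))$.

**Lemma 2.** *For every policy,*
$$\mathrm{PFS}_s\ge\frac{\Gamma_s}{\sqrt K}-\frac CK+2\sum_e\sigma_e\iint p_-\,\bar{\mathbb E}\Omega\,dh\,dy, \tag{11}$$
$$\Pr\Big\{\hat a_s\text{ false},\ \theta\in\bigcup_eU_{s,e}\Big\}\le\frac{\Gamma_s}{\sqrt K}+\frac CK+2\sum_e\sigma_e\iint p_+\,\bar{\mathbb E}\Omega\,dh\,dy. \tag{12}$$

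*Proof.* Given the whole sequence and all other randomness, the posterior odds of the positive sign are $e^{2hT_K}$. The sign of $T_K$ is wrong with probability $\Phi(-z)$, and $\Omega$ is the additional posterior error of $\hat a_s$. Hence
$$\bar{\Pr}\{\hat a_s\text{ false}\}=\Phi(-z)+\bar{\mathbb E}\Omega.$$
Integrate this identity, using $p_\pm=p(\theta^e(y,0))+O(he^{-c|y|^2})$ and
$$2\int_0^{\Lambda/(4\sigma_e)}\Phi(-z)\,dz=\sqrt{2/\pi}-O\big((1+\Lambda)^{-4/3}\big).\qquad∎$$

For our two policies we return to the separate reward sequences of the leaves. Put
$$Z_\ell(n)=\sum_{q\le n}\frac{X_{\ell,q}-x}{\sigma_\ell},\qquad T^\circ=Z_i(N_i)-Z_j(N_j),\qquad \eta=\frac{|T^\circ|}{\sqrt{\delta K}}.$$
With final counts $n=n_i+n_j$, the joint law of $(\hat a_s,T_K)$ is preserved if we set
$$T_K=Z_i(n_i)-Z_j(n_j)\pm(K-n)h+\sqrt{K-n}\,\zeta. \tag{13}$$
Let $S_t=K(m_i-m_j)/\sigma_e$ at time $t$. Let $R_t$ count those of the first $t$ rollouts that are not comparison rollouts for $e$, and put
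$$r_t=1+\frac{K-t+R_t}{\delta K}.$$

**Lemma 3.** *Let $\theta\in U_{s,e}$ and $z\preceq1$. Then $R_t\preceq\delta K$ for all $t\le K$ under $\pi_\alpha$, and for all $t\le\tau$ under $\pi_{K,\varepsilon}$. Moreover, one of the following holds.*

*(a) $1\preceq\delta$ and $\eta\preceq1$.*

*(b) At every $t\in[t_0,K]$, the leading action at $s$ is $a_i$ or $a_j$, the pair $e$ is a contest, and*
$$|S_t-T^\circ|\preceq\sqrt{\delta K}\,r_t^{5/8},\qquad |T_K-T^\circ|\preceq\sqrt{\delta K}\,r_K^{5/8}. \tag{14}$$

*Proof.* We first show that the smallest score satisfies $J\preceq1$ at all times. If every leading action in the subtree of $s$ is optimal, then $e$ is a contest and (7) applies. Otherwise, take a lowest state in that subtree with a wrong leading action. Its contest with the optimal action is wrongly ordered by $m$, so (3) gives $J\le CW^2$.

By (G1), (7) and (R1), a comparison rollout for a contest other than $e$ samples a leaf with $w_\ell\preceq K(1+\Lambda)^{-4/3}$. By (1), an evaluation rollout of $\pi_\alpha$ samples a leaf with $n_\ell\preceq\varepsilon K$. Summing over the leaves bounds $R_t$.

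A comparison rollout for $e$ increases the smaller of $w_i/\sigma_i$ and $w_j/\sigma_j$. Any rollout changes their difference by at most a constant. So this difference is at most $C(1+R_t)$ in absolute value. Since $t-R_t\le n_i+n_j\le t$,
$$|n_\ell-t\sigma_\ell/\sigma_e|\le C(1+R_t),\qquad \ell\in e. \tag{15}$$

Fix a large constant $C_3$. If $\delta\ge(C_3W^{C_3})^{-1}$, then (a) holds, because $|T^\circ|\preceq\sqrt K$.

Otherwise $3\Lambda/4>C_1W^6$, and (8) with (G1) gives the first two claims of (b). Also, (15) at time $t_0$ gives $w_i,w_j\ge cK$ from then on. For $\ell\in e$ and $t\ge t_0$, it follows that
$$|m_\ell-x|\preceq K^{-1/2},\qquad |n_\ell-N_\ell|\le C\min(r_t\delta K,K)\le CK\sqrt{r_t\delta}.$$
The definition of $W$ now gives
$$|Z_\ell(n_\ell)-Z_\ell(N_\ell)|\le W\psi_{\delta K}(Cr_t\delta K)+h|n_\ell-N_\ell|\preceq\sqrt{\delta K}\,r_t^{5/8}.$$
Furthermore,
$$\frac{K(m_\ell-x)}{\sigma_e}-Z_\ell(n_\ell)=\Big(\frac{K\sigma_\ell}{\sigma_e}-w_\ell\Big)\frac{m_\ell-x}{\sigma_\ell}+\frac{\nu_\ell(f_\ell-x)}{\sigma_\ell},$$
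which is $\preceq\sqrt{r_t\delta K}$ in absolute value. This proves the first bound in (14). The second follows from (13) and $K-n\le\min(R_K,K)$. ∎

**Lemma 4.** *For $\theta\in U_{s,e}$ and fixed $q\ge1$,*
$$\mathbb E_\theta[W^q(1+\eta)^{-9/8}]\le C(1+|\theta|)^q\sqrt\delta.$$

*Proof.* Let $N=N_i+N_j\ge K$ and $\Xi=(T^\circ-\mathbb E_\theta T^\circ)/\sqrt N$, a standard normal variable. The walks
$$Y_i(n)-\min(n,N_i)\Xi/\sqrt N,\qquad Y_j(n)+\min(n,N_j)\Xi/\sqrt N$$
are jointly independent of $\Xi$. Define $W'$ as $W$, with these walks in place of $Y_i,Y_j$. Over $k$ steps each correction changes by at most $\sqrt k|\Xi|\le\psi_M(k)|\Xi|$. Thus $|W-W'|\le C|\Xi|$, and $W'$ is independent of $\Xi$.

Also $\eta\ge|\Xi-b|/\sqrt\delta$ for a deterministic $b$. The standard normal density times $(1+|x|)^q$ is bounded, so the expectation is at most
$$C\,\mathbb E_\theta[W'^q]\int(1+|x|/\sqrt\delta)^{-9/8}dx\le C(1+|\theta|)^q\sqrt\delta.\qquad∎$$

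### A.4. Upper Bounds

**Lemma 5.** *Both policies satisfy $\mathrm{PFS}_s\le(\Gamma_s+C\varepsilon)/\sqrt K$.*

*Proof.* By (8) and (G2), a false selection outside $\bigcup_eU_{s,e}$ requires $g_2\le5C_1W^6$. By (5), this has probability $O(1/K)$.

On $U_{s,e}$ we claim that
$$\Omega\preceq\sqrt\delta\,(1+\eta)^{-9/8}(1+z)^{-2}. \tag{16}$$
Suppose $\Omega>0$. Then either $\hat a_s$ is false or $T_K$ has the wrong sign. These give $z\preceq1$, by (8) and (13) respectively. So Lemma 3 applies, and in its case (a) the claim follows from $\Omega\le1$.

In case (b), $\Omega>0$ implies $S_KT_K\le0$, so (14) gives $\eta\preceq r_K^{5/8}$. We show that $r_K\preceq1$. This is immediate for $\pi_\alpha$, and for $\pi_{K,\varepsilon}$ when $u_\tau\le2$. Otherwise (2) and $\delta\ge\varepsilon$ give
$$|S_\tau|\ge c\sqrt{\delta K}\Big(\frac{K-\tau}{\delta K}\Big)^{2/3}.$$
Since $r_K=r_\tau\preceq1+(K-\tau)/(\delta K)$, (14) yields
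$$r_K^{2/3}\preceq\eta+r_K^{5/8}\preceq r_K^{5/8}.$$
As $2/3>5/8$, we again have $r_K\preceq1$.

Consequently $\eta\preceq1$ and $\Omega\le h|T_K|\preceq\sqrt\delta$, which proves (16). Lemma 4 now gives $\bar{\mathbb E}\Omega\le C(1+|y|)^C\delta(1+z)^{-2}$. Insert this in (12) and use (6). ∎

**Lemma 6.** *We have $K\,\mathrm{MSE}\le\Psi+C(\varepsilon\sqrt K)^{-1}$ under $\pi_\alpha$, and $K\,\mathrm{MSE}\le\Psi+C(\varepsilon K)^{-1/2}$ under $\pi_{K,\varepsilon}$.*

*Proof.* At time $K$, let
$$\mathcal L=K\sum_s(V(s;m)-V(s;\theta))^2\le CK\max_\ell(m_\ell-\theta_\ell)^2.$$

*Case 1: all rollouts after time $t_0$ are evaluation rollouts.* If $g_1<C_2W^6$, then (R2) and (3) give $\mathcal L\preceq(1+g_1)^{-2}$. By (5), this contributes $O(K^{-1/2})$ to $\mathbb E\mathcal L$.

Otherwise, Lemma 1 shows that $m$ and $\theta$ have the same principal leaves from time $t_0$ on. A leaf not sampled after $t_0$ has $n_\ell\le\lambda_0K$. Any other leaf had $n_\ell/\lambda_\ell(\theta)\le K$ just before its last sample. The counts sum to $K$, so $|n_\ell-\lambda_\ell(\theta)K|\le L$ for all $\ell$. By Minkowski's inequality,
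$$\mathbb E_\theta\max_{|n_\ell-\lambda_\ell K|\le L}(m_\ell-\theta_\ell)^2\le\Big(\frac{\sigma_\ell\sqrt{\lambda_\ell K}+C(1+|\theta|)}{\lambda_\ell K-L}\Big)^2 .$$
Here $\mathcal L=K\sum_\ell k_\ell(\theta)(m_\ell-\theta_\ell)^2$, so this event contributes at most $\Psi+CK^{-1/2}$.

*Case 2: $\pi_\alpha$ makes a comparison rollout at a time $t\ge t_0$.* Let $u=1+\min_eJ_e$ at that time. Since (1) fails, all counts exceed $cu\varepsilon K$. Lemma 1 gives $(1+g_1)^2\preceq u$. By (4), $\mathcal L\preceq\varepsilon^{-1}(1+g_1)^{-3/2}$, and (5) bounds the contribution by $C/(\varepsilon\sqrt K)$.

*Case 3: $\pi_{K,\varepsilon}$ has $\tau>t_0$.* Put $u=u_\tau\ge1$. By (R2) and (4), $\mathcal L\preceq\varepsilon^{-1}u^{-3/4}$.

At time $\tau-1$, some contest at a state $s$ has scaled empirical gap below $b=2\sqrt\varepsilon u^{2/3}$. By (8), both of its actions satisfy $\sqrt K\Delta(s,a;\theta)\le G:=3b+C_1W^6$. One of them is suboptimal, so $g_1\le G$. There are three possibilities.

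- If $b\ge1$, then $1+g_1\preceq b$, so $u^{-3/4}\preceq\sqrt\varepsilon(1+g_1)^{-9/8}$.
- If $b<1$ and $g_2\le5G$, then $u^{-3/4}\le1\preceq(1+g_2)^{-3}$.
- If $b<1$ and $g_2>5G$, then (G2) gives $\theta\in U_{s,e}$ with $z\preceq1$. By (8), all leading actions below $s$ are optimal, so the contest in question is $e$. Thus $|S_{\tau-1}|\preceq\sqrt{\delta K}u^{2/3}$. Also $r_{\tau-1}\preceq u$, so either case of Lemma 3 gives $\eta\preceq u^{2/3}$. Hence $u^{-3/4}\preceq(1+\eta)^{-9/8}(1+z)^{-2}$.

Apply (5) to the first two possibilities, and Lemma 4 with (6) to the third. Each contributes at most $C\varepsilon^{-1}\sqrt{\varepsilon/K}$ to $\mathbb E\mathcal L$. ∎

### A.5. Lower Bounds and Completion of the Proofs

**Lemma 7.** *For every policy, every pair $e$ and every leaf $o\notin e$,*
$$\mathrm{MSE}\ge\frac\Psi K-\frac C{K^{3/2}}+\mathbb E\Big[\mathbb 1\{g_e\le2\sigma_e\}\frac{\sigma_o^2}{n_o+C}\Big]. \tag{17}$$

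*Proof.* Let $\chi=\min\{1,(g_1-2\max_{e'}\sigma_{e'})_+\}$. Then $\chi^2+\mathbb 1\{g_e\le2\sigma_e\}\le1$, and we bound the loss under these two weights separately.

Let $O$ be the cone on which $\theta$ has a given strict ordering. On $O$, each $V(s;\theta)$ is a fixed coordinate and each $k_\ell$ is constant. Let $q$ be the density proportional to $p\chi^2\mathbb 1_O$. The function $\chi\mathbb 1_O$ is $C\sqrt K$-Lipschitz, and $\Pr\{\chi<1\}=O(K^{-1/2})$. Hence the normalizing constant is $\Pr(O)-O(K^{-1/2})$, and $\int(\partial_\ell q)^2/q\le C\sqrt K$.

The van Trees inequality (Gill and Levit 1995) states that, for a regular model and an absolutely continuous prior density $q$ vanishing at infinity, every estimator satisfies
$$\mathbb E_q(\hat V-\theta_\ell)^2\ge\Big(\mathbb E_q\mathcal I_\ell(\theta)+\int(\partial_\ell q)^2/q\Big)^{-1},$$
where $\mathcal I_\ell$ is the Fisher information about $\theta_\ell$. Here the score is $Y_\ell(n_\ell)/\sigma_\ell$, so $\mathcal I_\ell(\theta)=\mathbb E_\theta n_\ell/\sigma_\ell^2$ by Wald's identity. By Cauchy–Schwarz, the expected loss under $q$ is at least
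$$\sum_\ell\frac{k_\ell\sigma_\ell^2}{\mathbb E_qn_\ell+C\sqrt K}\ge\frac{(\sum_\ell\sigma_\ell\sqrt{k_\ell})^2}{K+C\sqrt K}.$$
Summing over the cones gives the first two terms of (17).

For the last term, condition on the data and on all coordinates except $\theta_o$. This determines $g_e$ and leaves $\theta_o$ Gaussian with variance at least $\sigma_o^2/(n_o+C)$. ∎

*Proof of Proposition 3.* The lower bounds follow from (11) and (17). For the upper bounds, use $\pi_{K,\varepsilon}$, with $\varepsilon=K^{-1/2}$ in Lemma 5 and $\varepsilon=1/4$ in Lemma 6. ∎

*Proof of Proposition 4.* The guarantees for both policies follow from Lemmas 5 and 6 and Proposition 3.

For the lower bounds, fix $s$, $e$, a closed ball $\mathcal Y\subset D_{s,e}$, and a leaf $o\notin e$. Let $\langle\cdot\rangle_K$ denote the uniform average over $y\in\mathcal Y$ and $1\le h\sqrt K\le2$. For large $K$ these parameters lie in $U_{s,e}$, and $p\ge c$ on them. By (11) and Proposition 3,
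$$\mathcal A(\pi,K)\le\varepsilon\quad\Longrightarrow\quad\langle\bar{\mathbb E}\Omega\rangle_K\le C\varepsilon. \tag{18}$$
By (17) and Proposition 3, for $M\ge1$ and $K'\in\{K,2K\}$,
$$\mathcal V(\pi,K)\ge\frac{c\sqrt K}{M}\big\langle\bar{\Pr}\{n_o<M\text{ at time }K\}\big\rangle_{K'}-\frac C{\sqrt K}. \tag{19}$$

Use the single sequence $(T_q)$ of Section A.3. Put the sign and all other randomness in the initial σ-field. The number $n$ of terms that the policy uses is then a stopping time.

Let $1\le M\le K/2$ be an integer. On the event $\{n\le K-M,\ |T_{K-M}|\le\sqrt M\}$, the first $K-M$ terms determine $\hat a_s$. The remaining sum has variance $M$ and mean at most $2\sqrt M$ in absolute value. So each of $T_K\ge\sqrt M$ and $T_K\le-\sqrt M$ has conditional probability at least $\Phi(-4)$. On one of these events, $\Omega\ge\tanh(h\sqrt M)$. Therefore
$$\bar{\mathbb E}\Omega\ge c\sqrt{M/K}\;\bar{\Pr}\{n\le K-M,\ |T_{K-M}|\le\sqrt M\}. \tag{20}$$

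Set $M=\lceil C_4\varepsilon K\rceil$. We choose $C_4$ large and then $\varepsilon_0$ small, so that in particular $M\le K/2$.

*Known budget.* We have $\bar{\Pr}\{|T_{K-M}|\le\sqrt M\}\ge c\sqrt{M/K}$. By (18) and (20), for large $C_4$,
$$\langle\bar{\Pr}\{n>K-M\}\rangle_K\ge c\sqrt{M/K}-C\varepsilon\sqrt{K/M}\ge\sqrt\varepsilon.$$
Since $n>K-M$ implies $n_o<M$, (19) gives $\mathcal V\ge(c\varepsilon^{-1/2}-C)/\sqrt K$. This proves (i) when $\varepsilon_0$ is small.

*Unknown budget.* Run the policy for $2K$ rollouts, and take $1\le h\sqrt{2K}\le2$. Let $n'$ be the number of terms used in the first $K$ rollouts, which is also a stopping time. Put $\mathcal E=\{n'\le K-M\}$. On $\mathcal E$, the whole run uses at most $2K-M$ terms.

Kolmogorov's inequality gives $\bar{\Pr}\{|T_{n'}|>4\sqrt K\}\le1/4$. Condition on the history up to $n'$, on the event $\mathcal E\cap\{|T_{n'}|\le4\sqrt K\}$. Then $T_{2K-M}$ is Gaussian with mean $O(\sqrt K)$ and variance in $[K,2K]$. It lies in $[-\sqrt M,\sqrt M]$ with probability at least $c\sqrt{M/K}$. Applying (20) at budget $2K$ yields
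$$\bar{\mathbb E}\Omega\ge c\,\frac MK\Big(\bar{\Pr}(\mathcal E)-\frac14\Big).$$
By (18) at budget $2K$, we have $\langle\bar{\Pr}(\mathcal E)\rangle_{2K}\le1/2$ for large $C_4$.

The policy is anytime, so its first $K$ rollouts are exactly its run with budget $K$. Outside $\mathcal E$, that run has $n_o<M$. Thus (19) gives $\mathcal V(\pi,K)\ge(c\varepsilon^{-1}-C)/\sqrt K$, which proves (ii) when $\varepsilon_0$ is small. ∎
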